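# A Folk Theorem Inside Minimal Curb Sets for Similarity-Based Learning in Generic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgers and Mailath give two assumptions on payoff-irrelevant signals under which finite-memory similarity-based learning selects a Nash equilibrium in 2×2 coordination games. We show that this bias towards Nash equilibrium does not extend to general games. In almost every finite two-player game, prescribe any full-support distribution on each minimal curb set. We construct signals and symmetric similarity relations that satisfy both assumptions. For every sufficiently long finite memory and every initial history, play enters a minimal curb set, and its long-run distribution is exponentially close to the prescribed one. The number of signals is optimal in the worst case, up to a factor that depends on the game.

## 1. Introduction

A player who learns from similar situations carries behavior from one signal to another. This suggests that chains of similar signals should wash out any dependence of play on payoff-irrelevant information.

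Börgers and Mailath (*Similarity-Based Learning and Similarity Equilibria*, preliminary; henceforth BM) obtain such a result for 2×2 coordination games. We ask which restrictions on long-run play their assumptions imply in other games.

One restriction is immediate: if the initial history lies in a curb set, so does all later play. In BM's games the minimal curb sets are the two strict Nash equilibria. We show that, when minimal curb sets are larger, the signals can dictate what happens inside them.

**Findings.** For an open set of finite two-player games of full Lebesgue measure:

1. Any full-support distributions, one on each minimal curb set, are the outcomes of strict similarity equilibria of a single environment. In this environment similarity is symmetric and BM's assumptions hold (Proposition 2).
2. Learning selects these equilibria from **every** initial history, for all large finite memory sizes $N$, with an error exponentially small in $N$. The environment does not depend on $N$. This is the main result (Proposition 4).
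3. If the smallest prescribed probability is $p$, then $O(1/p)$ signals suffice. This order cannot be improved in general (Proposition 3).
4. Our bound on the waiting time in Finding 2 is exponential in $N$. If the minimal curb set is unique and the environment may depend on $N$, approximate selection takes $O(N^2)$ periods (Proposition 5).

Thus learning can favor a correlated equilibrium over Nash equilibrium. It can also hold a player far below her value in a zero-sum game.

**Related Literature.**

- Brandenburger, Dekel and Geanakoplos, Correlated Equilibrium with Generalized Information Structures, *Games and Economic Behavior* (1992). They show that non-partitional information can mimic differing priors, and describe the resulting action distributions. This is the closest precedent for Finding 1. It does not concern learning.
- Hurkens, Learning by Forgetful Players, *Games and Economic Behavior* (1995), and Young, *Individual Strategy and Social Structure* (1998). They prove that other learning rules converge to minimal curb sets, a notion due to Basu and Weibull, *Economics Letters* (1991).
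- Aurell and Karreskog, Stochastic Stability of a Recency Weighted Sampling Dynamic, arXiv:2009.12910. They study play inside minimal curb sets without signals, and obtain approximate mixed Nash equilibria in 2×2 blocks.
- Steiner and Stewart, Contagion Through Learning, *Theoretical Economics* (2008). There, similarity selects outcomes across games with different payoffs.
- Bergin and Lipman, Evolution with State-Dependent Mutations, *Econometrica* (1996), and Zhang et al., Steering No-Regret Learners to a Desired Equilibrium, arXiv:2306.05221. They control selection through mutations and payments, respectively. Here there are neither, and signals are i.i.d.

The proofs borrow five ideas:

- best replies as gates (Daskalakis, Goldberg and Papadimitriou, *SIAM Journal on Computing*, 2009);
- synchronizing an automaton by merging pairs of states (Černý, 1964);
- reliability through redundancy (von Neumann, *Automata Studies*, 1956);
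- the "majority illusion" created by hubs (Lerman, Yan and Wu, *PLoS ONE*, 2016);
- comparing the costs of entering and leaving a state (Ellison, *Review of Economic Studies*, 2000).

**Future Work.** We do not treat infinite memory. We also leave open whether one environment can give polynomial waiting times for all $N$.

## 2. Similarity Equilibrium

Player $i\in\{1,2\}$ has a finite action set $A^i$ and payoff function $u^i$. The opponent is $j$. Distances between distributions are in total variation, and we identify an action with the point mass on it.

An *environment* consists of finite signal sets $\Theta^i$, a distribution $f$ on $\Theta^1\times\Theta^2$ with positive marginals, and, for each signal $\theta^i$, a set $s^i(\theta^i)\ni\theta^i$ of similar signals.

**Definition (BM).** Strategies $\sigma^i:\Theta^i\to A^i$ form a *similarity equilibrium* if each $\sigma^i(\theta^i)$ maximizes
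$$\sum_{\hat\theta^i\in s^i(\theta^i)}\sum_{\theta^j}f(\hat\theta^i,\theta^j)\,u^i(a^i,\sigma^j(\theta^j))$$
over $a^i$. The equilibrium is *strict* if all maximizers are unique. Its *outcome* is the induced distribution of action pairs.

In a *tree environment*, $f$ has full support, similarity is symmetric, and each player's graph of distinct similar signals is a tree with at least three vertices.

A nonempty set $C=C^1\times C^2$ is *curb* if each $C^i$ contains all best replies to beliefs on $C^j$. Let $\mathcal C$ be the family of minimal curb sets. Distinct members share no action. Otherwise they would also share its best replies, and their intersection would be curb.

### 2.1 Programmable games

Write $b^i(\mu)$ for player $i$'s best reply to $\mu$ when it is unique. We define *formulas* inductively:

- The variable $x$, ranging over $A^1$, is a formula for player 1.
- If $\varphi_1,\dots,\varphi_k$ are formulas for player $j$, and $w_1,\dots,w_k$ are positive rationals summing to one, then $b^i(\sum_l w_l\varphi_l)$ is a formula for player $i$.

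Each occurrence of $b^i$ is a *gate*. A formula is *well defined* if no gate faces a tie at any value of $x$. A well-defined formula for player $i$ maps $C^1$ into $C^i$ for every curb set $C$.

A *label* for player $i$ is an element $z=(z_C)_{C\in\mathcal C}$ of $Z^i=\prod_{C\in\mathcal C}C^i$. It names one action in each minimal curb set.

**Definition.** A game is *programmable* if every action has a unique best reply and there is a map $x\mapsto C(x)$ from $A^1$ to $\mathcal C$ such that:

- $C(x)=C$ whenever $x\in C^1$;
- for every label $z$, some well-defined formula $\varphi_z$ with at least one gate satisfies $\varphi_z(x)=z_{C(x)}$ for all $x\in A^1$.

**Example.** Consider the zero-sum game

| | A | B |
|---|---|---|
| A | 2, −2 | −1, 1 |
| B | −1, 1 | 1, −1 |

Its only curb set is the whole game. The map $b^1\circ b^2$ exchanges A and B. Hence $b^2\big(\frac12x+\frac12b^1(b^2(x))\big)=B$ for both values of $x$. Successive best replies give the other three constant formulas, so the game is programmable.

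**Proposition 1.** *If the payoffs of a game are algebraically independent over $\mathbb Q$, then it and all nearby games are programmable. Hence the programmable games contain an open set of full Lebesgue measure.*

*Proof.* **Step 1: ties.** Rational beliefs have unique best replies, so all formulas are well defined.

Let a belief $\mu$ have support $S$ and set of best replies $E$. Then $|E|\le|S|$. Otherwise an $|S|\times|S|$ matrix of payoff differences would annihilate $\mu$, and its vanishing determinant would contradict algebraic independence.

For the same reason, all square payoff submatrices are invertible. So the $E\times S$ payoff matrix has full row rank. Given $a\in E$, choose $d\in\mathbb R^S$ that this matrix maps to the indicator vector of $a$. Adding a small positive multiple of $d$ to $\mu$ and normalizing makes $a$ the unique best reply. Therefore:

> (∗) Each best reply to $\mu$ is the unique best reply to rational beliefs that have the same support and are arbitrarily close to $\mu$.

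By (∗), the values of all formulas at a fixed $x$ form a curb set. This set contains a minimal curb set, and it equals $C$ if $x\in C^1$ and $C\in\mathcal C$.

**Step 2: erasing the input.** Let $U=\bigcup_{C\in\mathcal C}C^1$. Formulas for player 1 preserve $U$, and by Step 1 each action is sent into $U$ by one of them. By repeated composition, some formula with at least one gate maps all of $A^1$ into $U$. Among such formulas choose $\psi$ with the smallest image.

Suppose this image contains distinct $x,x'$ in the same $C^1$. Choose a formula $g$ with $g(x)=x'$. Put $n=|A^1|$ and
$$\chi(y)=b^1\Big(b^2\Big(\frac1{n!}\sum_{k=n}^{n+n!-1}g^k(y)\Big)\Big),$$
where $g^k$ is the $k$-th iterate. Since $g^{n+n!}=g^n$, the inner belief is the same at $x$ and at $x'$. Then $\chi\circ\psi$ has a smaller image, a contradiction.

The image of $\psi$ thus has exactly one point $z^0_C$ in each $C^1$. Define $C(x)$ by $\psi(x)=z^0_{C(x)}$.

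**Step 3: treating the curb sets independently.** Let gates act on labels coordinate by coordinate. We claim that nonempty sets $Q^1\subseteq Z^1$ and $Q^2\subseteq Z^2$ that are jointly closed under gates must equal $Z^1$ and $Z^2$. We prove this for every nonempty subfamily of $\mathcal C$, by induction on its size. For one set it follows from (∗) and minimality.

For the inductive step, single out $C$ and write $Z^i=C^i\times Y^i$. By the case of one set, $Q^i$ projects onto $C^i$. Call $y\in Y^i$ *full* if $C^i\times\{y\}\subseteq Q^i$. We first find a full element.

Since $C$ is curb, it supports a Nash equilibrium $(\nu^1,\nu^2)$. Let $S^1,S^2$ be the supports. By Step 1, $|S^1|=|S^2|$, and player 1's $S^1\times S^2$ payoff matrix $P$ is invertible. So $\nu^2$ is proportional to $P^{-1}\mathbf 1$. Its entries therefore lie in the field $F$ generated by the payoffs on $C$.

For each $a\in S^2$ pick an element $(a,y(a))\in Q^2$, and give it weight $\nu^2(a)$. In any other coordinate $C'$, these weights produce a belief on $C'^2$ with entries in $F$. Payoffs against actions in $C'^2$ are algebraically independent over $F$, so this belief has a unique best reply. Collect these replies in $y\in Y^1$.

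Small changes in the weights leave $y$ unchanged. By (∗), they can produce any action of $S^1$ in coordinate $C$. Hence $S^1\times\{y\}\subseteq Q^1$.

Let $\beta(X)$ denote the set of best replies to beliefs on $X$. By (∗),
$$X\times\{y'\}\subseteq Q^j\quad\Longrightarrow\quad\beta(X)\times\{b^i(y')\}\subseteq Q^i.$$
Since $S^1\subseteq\beta^2(S^1)$, the sets $\beta^{2k}(S^1)$ increase to a set $X$ with $\beta^2(X)=X$. Then $X\times\beta(X)$ is a curb subset of $C$, so it equals $C$. This gives full elements for both players. It also shows that $\beta(C^j)=C^i$.

Now let $y_1,\dots,y_k\in Y^j$ be full, and let a gate with weights $w_l$ send them to $y$. Any $a\in C^i$ is the best reply to a rational belief $\mu$ on $C^j$. The gate that gives $(a',y_l)$ weight $\mu(a')w_l$ has output $(a,y)$. So $y$ is full.

Full elements are thus closed under gates. By the induction hypothesis all elements are full, which proves the claim.

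Apply the claim to the labels obtained from $z^0$ by formulas. Every label $z$ equals $\varphi(z^0)$ for some formula $\varphi$, and we set $\varphi_z=\varphi\circ\psi$.

**Step 4: nearby games.** The finitely many unique best replies just used persist under small payoff changes. Curb sets remain curb by compactness. Other product sets remain non-curb by (∗). So the same family $\mathcal C$ and the same formulas work nearby. ∎

### 2.2 The environment

**Proposition 2.** *For each programmable game there is a constant $K$ with the following property. For every $C\in\mathcal C$, let $\rho_C$ be a distribution on $C$ that gives each element probability at least $p>0$. Then some tree environment with at most $K/p$ signals has strict similarity equilibria $\sigma_C$ with outcomes $\rho_C$, for all $C\in\mathcal C$.*

*Proof.* The construction contains more than this proposition needs, because it will also control learning.

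Let $\mathcal M$ be the finite set consisting of all point masses and all beliefs faced by gates of the formulas $\varphi_z$, at any value of $x$. Fix $\gamma\in(0,\frac12)$ such that any belief within $2\gamma$ of a member of $\mathcal M$ has the same unique best reply as that member.

There are three parameters: an integer $m\ge1$, a number $\delta\in(0,\gamma]$, and a number $\lambda\in(0,1]$.

**Units and links.** Put $n=|A^1|$ and fix $z^*\in Z^1$. A *circuit* is a copy of a formula. The set $V$ of *units* consists of:

- a *root* $r$ for player 1, and $n$ *bins* for player 2, one named after each action in $A^1$ (together, the *control units*);
- the gates of $m$ *feedback circuits*, each a copy of $\varphi_{z^*}$;
- for each $z=(z^1,z^2)\in Z^1\times Z^2$, the gates of one copy of $\varphi_{z^1}$ and one of $\varphi_{z^2}$, whose top gates we call $o_z^1$ and $o_z^2$.

Links $u\to v$ have weights $w(u,v)$ that sum to one over $u$:

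- A gate has links from its arguments, with the weights in its formula. The root stands for the variable.
- Each bin has a link of weight $1/m$ from the top gate of each feedback circuit.
- The root has a link of weight $1/n$ from each bin.

Every link joins units of different players.

Give each bin the label $b^2(z^*)$, and give the root the label $\ell(r)=b^1(b^2(z^*))$. For a gate $v$, let $\ell_C(v)$ be its value at $x=\ell_C(r)$. The top gate of a copy of $\varphi_z$ then has label $z$. Every unit $v$ of player $i$ satisfies
$$\ell_C(v)=b^i\Big(\sum_u w(u,v)\,\ell_C(u)\Big),\tag{1}$$
and the belief in (1) belongs to $\mathcal M$.

**Partners.** Make $o^1_z$ and $o^2_z$ partners. Make every other unit $v$ of player $i$ a partner of one $o^j_z$ with $z^i=\ell(v)$. Every unit now has a partner, and all partners of a given unit have the same label.

**Signals.** Each unit has one *hub* signal and $D\ge2$ *leaf* signals, all belonging to that unit's player. Join each hub to its leaves. Order each player's units, and join the last leaf of each unit to the first leaf of the next. Distinct signals are similar exactly when they are joined. This gives two trees.

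Under $\sigma_C$, the leaves of $v$ play $\ell_C(v)$. The hub of $v$ plays the best reply to $\ell_C(v')$, where $v'$ is a partner of $v$.

**Probabilities.** We assign rates to four kinds of draws, and let $f$ be proportional to the total rate of each signal pair. Leaves of a unit are always chosen uniformly and independently.

| Kind of draw | Signal pair | Rate |
|---|---|---|
| *Message* on $u\to v$ | a leaf of $u$ and the hub of $v$ | $2w(u,v)$ if $v$ is a gate, otherwise $2\lambda w(u,v)$ |
| *Background* | uniform on $\Theta^1\times\Theta^2$ | $\lambda\delta$ |
| *Basic meeting* of two partners | a leaf of each | $(2\lvert V\rvert+1)/\gamma$ |
| *Extra meeting* of $o^1_z,o^2_z$ | a leaf of each | $q_z$ |

Background draws give $f$ full support. Let $W$ be the total rate of the first three kinds, which does not depend on $D$. Set
$$R=2W/p,\qquad D=\lceil 2R/(\lambda\delta)\rceil.$$
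Let $\xi_C(a)$ be the rate at which the first three kinds produce the action pair $a$ under $\sigma_C$. This is a measure on $C$ of mass $W$. Therefore
$$\eta_C=\frac{R\rho_C-\xi_C}{R-W}$$
is a probability distribution on $C$. Set
$$q_z=(R-W)\prod_{C\in\mathcal C}\eta_C(z^1_C,z^2_C).$$
The total rate is then $R$, and the outcome of $\sigma_C$ is exactly $\rho_C$.

**Incentives.** A signal $\theta^i$ *observes* a draw if player $i$'s signal in that draw lies in $s^i(\theta^i)$.

A leaf observes all messages to its unit, which have rate at least $2\lambda$. Call its other observations *noise*. Noise consists of background draws and draws of at most two particular leaves. Its rate is at most $\lambda\delta+2R/D\le2\lambda\delta$. Hence:

> (2) Noise is at most a fraction $\delta$ of a leaf's observation rate.

A hub observes all meetings of its unit. Messages and background draws have total rate at most $2|V|+1$. Hence:

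> (3) Draws other than meetings of its unit are at most a fraction $\gamma$ of a hub's observation rate.

By (1)–(3) and the choice of $\gamma$, each $\sigma_C$ is a strict similarity equilibrium. If $m,\delta,\lambda$ depend only on the game, the number of signals is $|V|(D+1)=O(1/p)$. ∎

**Proposition 3.** *If $(a^1,a^2)$ is not a Nash equilibrium, there is $\kappa>0$ such that any environment with a similarity equilibrium giving $(a^1,a^2)$ probability at least $1-\varepsilon$, where $0<\varepsilon<1$, has at least $\kappa(1-\varepsilon)/\varepsilon$ signals.*

*Proof.* Suppose $a^1$ is not a best reply to $a^2$. For some $\kappa>0$, every belief to which $a^1$ is a best reply puts weight at least $\kappa$ on actions other than $a^2$. Write $f^1$ for the marginal of $f$. If $\sigma^1(\theta)=a^1$, then
$$\kappa f^1(\theta)\le\kappa f^1(s^1(\theta))\le\mathbb P[\sigma^2(\theta^2)\ne a^2]\le\varepsilon.$$
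These signals have total probability at least $1-\varepsilon$. ∎

In a programmable game, a non-singleton minimal curb set contains no pure Nash equilibrium, since that equilibrium would be a smaller curb set. Give probability $p$ to all but one of its elements. Proposition 3 then shows that order $1/p$ signals are necessary.

## 3. Similarity-Based Learning

We use BM's algorithm. An initial history of length $t_0$ gives each signal at least one observation. Later signal pairs are i.i.d. with distribution $f$.

The *memory* of a signal lists the opponent's actions in the last $N$ periods that the signal observed, or in all of them if there are fewer. In period $t$, signal $\theta^i$ would choose a best reply $a^i_{t,N}(\theta^i)$ to the empirical distribution of its memory. Ties are broken by a fixed ordering of actions. Write $a_{t,N}$ for the resulting pair of strategies.

The memories form a finite Markov chain. Once all memories lie in a curb set, they stay there.

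The rest of this section prepares the analysis of the environment of Section 2.2.

**Continuous time.** Fix a period $t$. Let draws arrive on the real line as independent Poisson processes with the assigned rates. Number them so that the first draw after time 0 is period $t$. The draws numbered $t_0+1,t_0+2,\dots$ are *real* and drive learning. Their signal pairs are i.i.d. with distribution $f$, as required. Earlier draws are fictitious and do not affect play.

A real message *carries* the action played by its sending leaf. A fictitious message carries an arbitrary fixed action of the sending player. The state at a given time refers to the draws strictly before it. *Block* $k$ is the interval $I_k=[kN,(k+1)N]$.

We use the following terms.

- The *record* of a unit consists of the last $N$ messages it received.
- A time is *warm* if every unit has already received $N$ real messages.
- A leaf is *clean* if at most $\gamma N$ of its last $N$ observed draws are noise.
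- A unit *plays* $a$ if all its leaves would choose $a$.
- A circuit is *accurate* in a block if each of its gates $v$ receives at least $N$ messages in the block and, throughout the block, the frequencies of senders in its record are within $\gamma$ of $w(\cdot,v)$.

Cleanliness and accuracy depend only on the draws, not on the actions.

At a warm time, the memory of a clean leaf shares at least $(1-\gamma)N$ entries with its unit's record. This gives our first lemma.

**Lemma 1.** *At a warm time, suppose the leaves of $v$ are clean and the distribution of actions in its record is within $\gamma$ of $\mu\in\mathcal M$. Then $v$ plays the best reply to $\mu$.*

Give the variable height 0, and give a gate height one more than the greatest height of its arguments. Let $H$ be the greatest height in the formulas $\varphi_z$.

**Lemma 2.** *Let $\tau\in I_k$, and let time $(k-H)N$ be warm. Suppose that in $I_{k-H},\dots,I_k$ all leaves are clean and a given circuit is accurate. If all messages sent by the root during $[(k-H)N,\tau)$ carry $x$, then every gate of that circuit plays its value at $x$ throughout $[kN,\tau]$.*

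*Proof.* We show by induction that a gate of height $h$ plays its value throughout $[(k-H+h)N,\tau]$. By accuracy, its record during this interval contains only messages sent after $(k-H+h-1)N$. By induction, these carry the values of its arguments. Their frequencies are within $\gamma$ of the weights, so Lemma 1 applies. ∎

We will repeatedly use a union bound. Take a Poisson stream of rate $\varrho$. Suppose that, given its arrival times, each run of $N$ consecutive draws is "bad" with probability at most $\pi$. The expected number of runs that are the latest run at some time in a given block is $1+\varrho N$. Thus
$$\mathbb P[\text{the latest run is bad at some time in the block}]\le(1+\varrho N)\pi.\tag{4}$$

By (4), Hoeffding's inequality and the Poisson tail bound, there is $\alpha>0$ such that, for large $N$,
$$\mathbb P[\text{a given circuit is inaccurate in a given block}]\le e^{-\alpha N}.\tag{5}$$
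Both $\alpha$ and the threshold for $N$ depend only on the formulas and on $\gamma$. By (2) and (4), since a leaf observes draws at rate at most 4,
$$\mathbb P[\text{a given leaf is unclean at some time in a given block}]\le(1+4N)2^N\delta^{\gamma N}.\tag{6}$$

## 4. Similarity-Based Learning and Equilibrium Selection

BM's selection result rests on two assumptions.

**Assumption (1).** For some player $i$, there are signals with $f(\theta^i,\theta^j)>0$, $f(\hat\theta^i,\theta^j)>0$ and $\theta^i\notin s^i(\hat\theta^i)$.

**Assumption (2).** From any pair in the support of $f$, any signal of either player can be reached along a sequence of pairs in the support, where each step $(\theta^1,\theta^2)\to(\hat\theta^1,\hat\theta^2)$ has $\theta^i\in s^i(\hat\theta^i)$ for both $i$.

Every tree environment satisfies both: $f$ has full support, and each tree is connected and has two nonadjacent vertices.

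**Proposition 4.** *For each programmable game there are constants $K,c>0$ with the following property. For every $C\in\mathcal C$, let $\rho_C$ be a distribution on $C$ that gives each element probability at least $p>0$. Then there are a tree environment with at most $K/p$ signals, strict similarity equilibria $\sigma_C$ with outcomes $\rho_C$, and a number $N_0$, such that for every finite $N\ge N_0$ and every initial history:*

1. *Almost surely, all memories eventually lie in one minimal curb set $C_\infty$.*
2. *For every $t\ge t_0+e^{KN}$,*
$$\mathbb P\big[a_{t,N}=\sigma_{C_\infty}\big]\ge1-e^{-cN}.$$
3. *Almost surely, the empirical distribution of action pairs converges to a limit within $e^{-cN}$ of $\rho_{C_\infty}$.*

The idea is as follows. If the root holds any one action long enough, the circuits compute the labels and feed them back to it. The difficulty is that the root may hover near indifference. The bins resolve this by sorting a mixed stream of actions into pure streams. Sorting is a rare event, but our lower bound on its probability does not depend on $m$ or $\delta$. We can therefore choose $m$ and $\delta$ to make a breakdown of the feedback much rarer.

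*Proof.* Use the environment of Section 2.2 with $\lambda=1$. Put
$$\Lambda=4(n+1)(H+1)+2(n+1)\log\big(n(n+1)\big),\qquad M=\lceil(\Lambda+2)/\alpha\rceil.$$
Choose $m$ and $\delta\le\gamma$ so that
$$(\gamma/M)\log m\ge\Lambda+3,\qquad\gamma\log(1/\delta)\ge\Lambda+3.$$
These choices depend only on the game. The environment is now fixed, and $N$ is large.

**Step 1: breakdowns are rare.** Call a message to a bin in $I_k$ *suspect* if the sending circuit is inaccurate in one of $I_{k-H},\dots,I_k$. Call a block *regular* if, throughout it, all leaves are clean and each bin's record contains at most $\gamma N$ suspect messages. We claim that
$$\mathbb P[\text{a given block is irregular}]\le e^{-(\Lambda+1)N}.\tag{7}$$

Condition on the arrival times at one bin, and consider $N$ consecutive messages. Their senders are independent and uniform over the $m$ feedback circuits. The accuracy of a circuit depends only on messages to its own gates. It is therefore independent across circuits, and independent of the times and senders of messages to bins.

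If more than $\gamma N$ of the $N$ messages are suspect, then either one circuit sent more than $\gamma N/M$ of them, or there are $M$ suspect messages with distinct senders. By (5), the probability of this is at most
$$m\,2^N m^{-\gamma N/M}+N^M\big((H+1)e^{-\alpha N}\big)^M.$$
Both this bound and (6) are at most $e^{-(\Lambda+2)N}$ times a polynomial in $N$. Applying (4) to the bins and summing over bins and leaves gives (7).

**Step 2: a locked state stays locked.** Say that the process is *locked in $C$* at time $kN$ if:

- (L1) the root has played $\ell_C(r)$ throughout the preceding $H$ blocks;
- (L2) every message in the root's record carries $b^2(z^*_C)$;
- (L3) every non-suspect message in a bin's record carries $z^*_C$.

Suppose the process is locked in $C$ at $kN$, time $(k-H)N$ is warm, and $I_{k-H},\dots,I_k$ are regular. We argue by induction over the draws in $I_k$.

As long as (L2) and (L3) hold, the root and the bins play the $C$-coordinates of their labels, by Lemma 1. So a new message to the root preserves (L2). By Lemma 2, a new non-suspect message to a bin carries $\varphi_{z^*}(\ell_C(r))=z^*_C$, which preserves (L3).

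Thus all control units $v$ play $\ell_C(v)$ throughout $I_k$, and the process is locked in $C$ at $(k+1)N$.

**Step 3: a reset locks the process.** A *stretch* consists of $2H+2$ consecutive blocks, which we number $0,\dots,2H+1$ in this step. It is a *reset* if the messages to control units in it are exactly the following.

- In block 0, there are first $nN$ messages to bins, each going to the bin named after the action it carries. Let $x$ be the first action, in a fixed order, whose bin gets at least $N$ of them. Then that bin sends $N$ messages to the root.
- In block $H+1$, each bin in turn receives $N$ messages. Then the root receives $N$ messages.
- In the other blocks, there are none.

Suppose a reset starts at a warm time and all its blocks are regular.

In block 0, the record of bin $x$ comes to contain only $x$. By Lemma 1, that bin then fills the root's record with $b^2(x)$. So the root plays $y=b^1(b^2(x))$ until its next message, in block $H+1$. Let $C=C(y)$.

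By Lemma 2, every non-suspect message to a bin in block $H+1$ carries $\varphi_{z^*}(y)=z^*_C$. This establishes (L3). By regularity and Lemma 1, the next $N$ messages to the root establish (L2). The root then plays $\ell_C(r)$ during the remaining $H$ blocks, which gives (L1). So the process is locked at the end of the stretch.

**Step 4: resets are frequent enough.** Messages to control units form a Poisson stream of rate $2(n+1)$. The probability that each block of a stretch has the number of such messages required for a reset is
$$e^{-4(n+1)(H+1)N}\left(\frac{(2(n+1)N)^{(n+1)N}}{((n+1)N)!}\right)^2\ge e^{-4(n+1)(H+1)N}.$$
These events are independent across disjoint stretches.

Condition on the arrival times of this stream and on all other draws. Reveal the receivers, senders and leaves of its messages in chronological order. Before each message, the action of every possible sending leaf is determined.

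The receiver is uniform over the $n+1$ control units, and all bins have the same distribution of sending leaves. A message therefore goes to the bin named after its action with probability $1/(n+1)$, whatever the current memories are. Each of the other requirements on a message holds with probability at least $1/(n(n+1))$.

A reset involves $2(n+1)N$ messages. It follows that
$$\mathbb P[\text{none of }J\text{ given disjoint stretches is a reset}]\le(1-e^{-\Lambda N})^J.\tag{8}$$

**Step 5: conclusion.** Take $J=\lceil Ne^{\Lambda N}\rceil$ consecutive stretches ending at time $-2N$, preceded by one further block. For large $N$, this block begins after time $-e^{(\Lambda+1)N}$.

Let $t-t_0\ge e^{(\Lambda+2)N}$. By Markov's inequality, all draws from that block onward are real, except with probability $O(e^{-N})$. Except with exponentially small probability, each unit receives $N$ messages in that block, so the first stretch starts at a warm time.

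By (7), all blocks from the first stretch up to time 0 are regular, except with probability $O(Ne^{-N})$. By (8), some stretch is a reset, except with probability at most $e^{-N}$. On these events, Steps 2 and 3 show that the process is locked in some $C$ from time $-2N$ to time 0.

Each of the following also fails with exponentially small probability:

- All circuits are accurate in $I_{-H-2},\dots,I_{-1}$, by (5).
- Every unit receives at least $N$ messages in each of $I_{-2}$ and $I_{-1}$.
- Throughout $I_{-1}$, at most $2\gamma N$ of each hub's last $N$ observations are not meetings, by (3), (4) and Hoeffding's inequality.

Suppose these events hold too. By Step 2 and Lemma 2, all leaves follow $\sigma_C$ during $[-2N,0]$. During $I_{-1}$, each hub remembers only draws after $-2N$, so its memory is within $2\gamma$ of its partners' action. Thus the hubs also follow $\sigma_C$ throughout $I_{-1}$.

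Every signal observes at least $N$ draws in $I_{-1}$. Hence at time 0 all memories lie in $C$, and $a_{t,N}=\sigma_C$.

All the exponential rates above depend only on the game. So the total failure probability is at most $e^{-cN}$ for $N\ge N_0$, uniformly over initial histories. Any continuation of an initial history is again an initial history, so repeated application gives part 1. The same estimate gives part 2.

For part 3, the finite chain of memories almost surely enters a recurrent class. By part 1, this class lies in some $C$. Apply part 2 to a history ending in the class, and average over $t$. The stationary distribution of the class gives probability at least $1-e^{-cN}$ to the strategy pair $\sigma_C$. Current signals are independent of current memories, so the ergodic theorem gives part 3. ∎

If the environment may depend on $N$, we can slow the root down instead of waiting for a reset.

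**Proposition 5.** *For each programmable game with a unique minimal curb set $C$, there is a constant $K$ with the following property. Let $\rho$ be any distribution on $C$, let $0<\varepsilon<\frac12$, and let $N\ge K\log(1/\varepsilon)$. There is a tree environment with at most $KN^3/\varepsilon^3$ signals such that, from every initial history and in every period $t\ge t_0+KN^2/\varepsilon^2$, the distribution of the action pair is within $\varepsilon$ of $\rho$.*

*Proof.* Implied constants depend only on the game. After rescaling $\varepsilon$, it suffices to obtain an error $O(\varepsilon)$.

Let $\rho_C$ be the mixture of $\rho$ with the uniform distribution on $C$ that puts weight $\varepsilon$ on the latter. Use Section 2.2 with
$$p=\varepsilon/|C|,\qquad m=1,\qquad\lambda=\varepsilon/N,\qquad\delta=\varepsilon/N^2.$$
For large $K$ we have $\delta\le\gamma$. Also $R=O(1/\varepsilon)$ and $D=O(N^3/\varepsilon^3)$. Each of the following events fails with probability $O(\varepsilon)$.

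- *Time $-HN$ is warm.* In the preceding interval of length $N/\lambda$, each unit receives a Poisson number of messages with mean at least $2N$. The number of draws from the start of that interval to time 0 is Poisson with mean $O(N^2/\varepsilon^2)$. Poisson tail bounds give the claim for large $K$.
- *The root receives no message during $[-HN,0]$.* The expected number is $2H\varepsilon$.
- *Every message sent by the root during $[-HN,0]$ comes from a leaf with no noise among its last $N$ observations.* Poisson arrivals are independent of the past, so by (2) the expected number of exceptions is at most $2|V|HN\cdot N\delta=O(\varepsilon)$.
- *In $I_{-H},\dots,I_0$, all circuits are accurate and all leaves are clean.* This follows from (5) and (6), since $2^N\delta^{\gamma N}\le\delta^4$ for large $N$ and $DN\delta^4=O(\varepsilon)$.

On these events, every leaf that sends a message from the root during $[-HN,0]$ has the same memory, namely the root's record. All these messages thus carry the same action. Since $C$ is the only minimal curb set, each $\varphi_z$ is constant. By Lemma 2, all the units $o^i_z$ follow $\sigma_C$ at time 0.

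The draw in period $t$ is an extra meeting with probability $1-W/R\ge1-\varepsilon$. So the action pair agrees with $\sigma_C$ with probability $1-O(\varepsilon)$. The outcome of $\sigma_C$ is within $\varepsilon$ of $\rho$. ∎

**Examples.** The zero-sum game of Section 2.1 has value $1/5$. Prescribe probability $0.97$ for $(A,B)$ and $0.01$ for each other pair. In the environment of Proposition 4, player 1's long-run payoff is exponentially close to $-0.95$, from every initial history.

Next consider the familiar game

| | A | B | C |
|---|---|---|---|
| A | 0, 0 | 1, 2 | 2, 1 |
| B | 2, 1 | 0, 0 | 1, 2 |
| C | 1, 2 | 2, 1 | 0, 0 |

Best replies cycle through all six actions, so the whole game is the only curb set. The uniform distribution on the off-diagonal cells is a strict correlated equilibrium, and so is any nearby full-support distribution. These facts persist in nearby games. In almost all of them, therefore, some environment makes learning select a correlated equilibrium that is not a Nash equilibrium, although Assumptions (1) and (2) hold.

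**The limits of Proposition 4.**

- *The restriction to curb sets is necessary.* In every environment, play from an initial history in $C$ stays in $C$. Proposition 4 approximates every family of distributions compatible with this restriction.
- *Symmetry cannot be supplemented by transitivity.* BM show that the outcomes of similarity equilibria are then correlated equilibria.
- *Some games must be excluded.* In standard matching pennies, with odd $N$ and full memories, there are no ties. Exchanging heads and tails for both players commutes with learning. So no distribution that changes under this exchange can be selected from every initial history.
- *Part 2 cannot be strengthened to convergence unless $C_\infty$ is a singleton.* Almost surely, a given signal pair occurs $N$ times in a row infinitely often. If strategies were eventually constant, the two actions played at that pair would be mutual best replies. In a programmable game they would then form a singleton curb set, as they do in BM's coordination games.
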